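\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Ker}{Ker}
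\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Null controllability of linear graphon mean-field systems with control-dependent common noise:\\ a sharp Schatten class threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study null controllability and minimal norm controls for linear stochastic systems whose agents interact through a compact, possibly non-symmetric operator $G$, and whose common noise depends on the controls but not on the states. A finite-dimensional rank condition at every point of the spectrum of $G$ is necessary. Assuming that an isolated agent is null controllable, we attach to the coefficient matrices an exponent $p$, a positive rational number or $\infty$, and prove that this spectral condition is sufficient in every time whenever $G$ lies in the Schatten class $\cS_p$. For finite $p$ the class is optimal. Every sequence of singular values outside $\ell^p$ is realized by an operator that satisfies the spectral condition although null controllability fails in every time, and singular values of order $k^{-1/p}$ can produce a positive, finite minimal time. For acyclic graphons bounded by one and $1<p<\infty$, the minimal norm in time $T\le1$ is at most $\exp(\cC T^{-1/(p-1)})$, uniformly in the number of agents, and this order is attained. For $p<1$ it can grow exponentially with the number of agents.
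\end{abstract}

\noindent{\bf Keywords:} graphon mean-field system, common noise, null controllability, minimal norm control, Schatten class

\medskip
\noindent{\bf AMS 2020 subject classification:} 93B05, 93E20, 60H10, 47B10

\section{Introduction}

We consider a continuum of agents, labelled by $\alpha\in(0,1)$, whose states and controls are related by
\begin{equation}\label{sys}
\begin{aligned}
\mathrm dx(t)={}&\{Ax(t)+\bar A\,Gx(t)+Bu(t)+\bar B\,Gu(t)\}\rd t\\
&+\{Du(t)+\bar D\,Gu(t)\}\rd W(t),\qquad t\in[0,T].
\end{aligned}
\end{equation}
Here $x(t)\in L^2(0,1;\R^n)$, $u(t)\in L^2(0,1;\R^m)$, $A,\bar A\in\R^{n\times n}$, and $B,\bar B,D,\bar D\in\R^{n\times m}$. The scalar Brownian motion $W$ is common to all agents. The interaction $G$ is a compact operator on $L^2(0,1)$, typically
\[
(Gf)(\alpha)=\int_0^1g(\alpha,\beta)f(\beta)\rd\beta
\]
for a graphon $g$. We do not assume that $g$ is symmetric, so the network may be directed. If the agents also carry idiosyncratic noises, then \eqref{sys} governs their conditional means; see Section \ref{sec-idio}. For an initial profile $x_0$ we pose the following problem.

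\medskip
\noindent{\bf Problem (NP)$^T_{x_0}$.} Among the adapted square-integrable controls that steer \eqref{sys} from $x(0)=x_0$ to $x(T)=0$ almost surely, find the one of least norm.
\medskip

Let $\cN_G(T)\in[0,\infty]$ be the supremum of this least norm over $\|x_0\|\le1$. It is finite exactly when \eqref{sys} is null controllable on $[0,T]$. We ask when this happens and how large $\cN_G(T)$ is.

For finite-dimensional stochastic systems, Peng \cite{Peng} showed that reaching every random target requires $\Rank D=n$, and treated that case through backward equations. Without this condition, Goreac \cite{Goreac} characterized approximate controllability by a finite subspace iteration. L\"u and Wang \cite{LW} recently proved that the same condition characterizes null controllability. In particular, null controllability does not depend on $T$, and they showed that its cost grows at most polynomially as $T\downarrow0$.

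For mean-field systems, Gramian, Kalman and Hautus criteria are given in \cite{Yu,SYZ}. An, Gao and Wang \cite{AGW} proved that terminal controllability is equivalent to
\begin{equation}\label{agw}
\Rank D=\Rank(D+\bar D)=n,
\end{equation}
and used a backward form of the system to represent minimal norm controls. Their interaction operator is the expectation, whose spectrum is $\{0,1\}$. Thus \eqref{agw} asks that $D+\la\bar D$ have full row rank on the spectrum of the interaction. Graphons replace the expectation by a heterogeneous average. We refer to \cite{GC} for the control of deterministic graphon systems, to \cite{BCW} for their stochastic dynamics, and to \cite{BCJ} for linear-quadratic problems.

These results suggest a test. Replace $G$ in \eqref{sys} by a number $\la\in\CC$, call the resulting $n$-dimensional system the \emph{mode} $\la$, and let $\Lambda$ be the set of null controllable modes. This set is computed by linear algebra. The \emph{spectral test} is the condition
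\begin{equation}\label{test}
\sigma(G)\subseteq\Lambda .
\end{equation}
It is necessary for null controllability. Since $0\in\sigma(G)$, we may therefore assume that $0\in\Lambda$, that is, that an isolated agent is null controllable.

Our first main result identifies the class of operators on which the test is sufficient. We define an exponent $p\in\mathbb Q_{>0}\cup\{\infty\}$ that depends only on the six matrices in \eqref{sys}. When $p=\infty$, the test is sufficient for every compact $G$. When $p<\infty$, we prove for every nonincreasing sequence $s_k\to0$ that
\[
\begin{array}{c}
\text{the test \eqref{test} is sufficient for every $G$}\\
\text{with singular values $(s_k)$}
\end{array}
\quad\Longleftrightarrow\quad \sum_ks_k^p<\infty ;
\]
see Theorems \ref{main} and \ref{shift}. Under the summability condition, the test gives null controllability in every time. Otherwise null controllability may fail in every time. In particular, the test is valid for all square-integrable kernels if and only if $p\ge2$. At the threshold a positive, finite minimal time can occur, although every operator in \eqref{sys} is bounded (Theorem \ref{mintime}). Finite exponents arise only when $\Rank D<n$. They arise, for instance, whenever $(A,B)$ is controllable, $D=0$ and $\bar D$ is injective, so that each agent is perturbed by the actions of the others.

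Our second main result concerns the minimal norm on acyclic networks with bounded weights (Theorem \ref{acyclic}). For $1<p<\infty$ we prove
\[
\cN_G(T)\le\exp\big(\cC T^{-1/(p-1)}\big),\qquad 0<T\le1,
\]
uniformly in the number of agents, with a matching small-time lower bound for the graphon $\mathbf 1_{\{\beta<\alpha\}}$. For $p<1$ this graphon gives null controllability in no time. Its $N$-agent versions are all null controllable, but their minimal norms grow at least exponentially in $N$.

The proofs have three steps.
\begin{enumerate}[(i)]
\item A mode lies outside $\Lambda$ exactly when a nonzero quotient of its state solves a backward equation. As $\la\downarrow0$, the least possible size of such an equation is of order $\la^{-p}$, which defines $p$. A fixed point argument shows that the same exponent governs how little noise one must create to move the state. Both facts extend analytically to complex $\la$.
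\item We cancel the initial state, then the noise created by doing so, then the noise created by that correction, and so on. The successive corrections fit into an arbitrarily short time when the quasinilpotent part of $G$ lies in $\cS_p$.
\item For weighted shifts outside $\cS_p$, we propagate the condition $x(T)=0$ backward through dyadic scales. The scale $N$ accounts for a time of order $Ns_{2N}^p$, and these times have an infinite sum.
\end{enumerate}
Semialgebraic geometry was used in \cite{LW} to bound stabilizing gains in terms of the decay rate; in (i) we apply it to the spectral parameter. Step (ii) is modelled on the infinite convolutions in the proof of the Denjoy--Carleman theorem \cite[Section 1.3]{Hormander}.

Section \ref{sec-pre} treats the modes, and Section \ref{sec-p} introduces $p$. Section \ref{sec-con} constructs null controls and proves the spectral criterion, and Section \ref{sec-sharp} proves its optimality. Section \ref{sec-app} covers acyclic networks, exact controllability, idiosyncratic noise and examples.

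\section{Preliminaries}\label{sec-pre}

\subsection{Notation}

Let $\F=\{\cF_t\}$ be the augmented filtration of $W$. For a Hilbert space $X$, we write $L^2_\F(0,T;X)$ for the square-integrable progressively measurable $X$-valued processes. We use $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Hilbert space and operator norms. For random variables and processes, $\|\cdot\|$ is the mean-square norm over $\Omega$ and over $\Omega\times(0,T)$, respectively. The letters $c,\cC$ denote positive constants that may change from line to line.

In the proofs we allow $G$ to be a bounded operator on any separable Hilbert space $H$. It acts componentwise on $H^n$ and $H^m$, and so it commutes with matrices. We put
\[
A_\la=A+\la\bar A,\qquad B_\la=B+\la\bar B,\qquad D_\la=D+\la\bar D,
\]
and define $A_G,B_G,D_G$ likewise. We complexify freely: separating real and imaginary parts shows that this changes neither controllability nor $\cN_G(T)$.

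The singular values of a compact $G$ are $s_1(G)\ge s_2(G)\ge\cdots$. For $0<p<\infty$, the class $\cS_p$ consists of the operators with $\sum_ks_k(G)^p<\infty$, and $\cS_\infty$ consists of all compact operators. We also set
\[
\gamma_k(G)=\sup_{l\ge k}\|G^l\|^{1/l},\qquad k\ge1.
\]

\subsection{Null controllability, modes and backward quotients}

\begin{definition}
System \eqref{sys} is \emph{null controllable on $[0,T]$} if every $x_0\in H^n$ is steered to $x(T)=0$ by some $u\in L^2_\F(0,T;H^m)$. It is \emph{exactly controllable on $[0,T]$} if every $x_0$ can be steered to every $x_T\in L^2_{\cF_T}(\Omega;H^n)$.
\end{definition}

The null controls of $x_0$ form a closed affine set, so Problem (NP)$^T_{x_0}$ has a unique solution when this set is nonempty. By Douglas' lemma \cite{Douglas}, null controllability on $[0,T]$ is equivalent to $\cN_G(T)<\infty$. Extension by zero shows that $\cN_G$ is nonincreasing.

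For $\la\in\CC$, define subspaces of $\CC^n$ by
\begin{equation}\label{flag}
E_0(\la)=\{0\},\qquad E_{k+1}(\la)=\sum_{j=0}^{n-1}A_\la^jB_\la\{v\in\CC^m\mid D_\la v\in E_k(\la)\}.
\end{equation}
They are $A_\la$-invariant and increasing, and $E_{n+1}(\la)=E_n(\la)$. Set
\[
\Lambda=\{\la\in\CC\mid \dim E_n(\la)=n\}.
\]
This is the condition of \cite{Goreac,LW}, written in primal form for our systems. Lemma \ref{approx} and Proposition \ref{regular}(i), with $H=\CC$, confirm that $\Lambda$ is the set of null controllable modes.

\begin{definition}
A \emph{right inverse} at $\la$ is a family $F=(F_0,\dots,F_{n-1})$ of $m\times n$ matrices with $\sum_jA_\la^jB_\la F_j=I$. It is \emph{nilpotent} if every product of $n$ matrices of the form $D_\la F_j$ vanishes.

A \emph{backward quotient} at $\la$ is a triple $(Y,\cA,\Gamma)$ of $n\times n$ matrices such that
\begin{equation}\label{quot}
Y\ne0,\qquad YA_\la=\cA Y,\qquad YB_\la=\Gamma YD_\la .
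\end{equation}
Its \emph{size} is $\max\{1,\|\cA\|,\|\Gamma\|^2\}$.
\end{definition}

For $\rho\ge1$, a matrix $Y\neq0$ belongs to a backward quotient of size at most $\rho$ if and only if
\begin{equation}\label{quot2}
|YA_\la\xi|\le\rho|Y\xi|,\qquad |YB_\la v|\le\sqrt\rho\,|YD_\la v|\qquad\text{for all }\xi,v.
\end{equation}

\begin{lemma}\label{dich}
If $\la\in\Lambda$, there is a nilpotent right inverse at $\la$ and no backward quotient. If $\la\notin\Lambda$, there is a backward quotient, which can be taken real when $\la$ is real. The set $\Lambda$ is finite or cofinite. In the cofinite case there is a nilpotent right inverse whose entries are rational functions of $\la$.
\end{lemma}

\begin{proof}
Let $\la\in\Lambda$, and choose a basis adapted to the flag \eqref{flag}. Write each basis vector $\xi\in E_{k+1}\setminus E_k$ as $\sum_jA_\la^jB_\la v_j$ with $D_\la v_j\in E_k$, and put $F_j\xi=v_j$. Then $D_\la F_jE_{k+1}\subseteq E_k$, so $F$ is nilpotent. The two identities in \eqref{quot} imply $E_k\subseteq\Ker Y$ by induction on $k$, and hence force $Y=0$.

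If $\la\notin\Lambda$, take $Y$ with kernel $E_n$. This space is $A_\la$-invariant, and $D_\la v\in E_n$ implies $B_\la v\in E_{n+1}=E_n$. This gives \eqref{quot}.

Finally, carry out \eqref{flag} over the field $\CC(\la)$ by Gaussian elimination. Away from the zeros and poles of the finitely many nonzero rational functions that occur, the same computation yields $E_k(\la)$. Hence $\Lambda$ is cofinite if $E_n=\CC(\la)^n$, and finite otherwise. In the first case the construction of $F$ above applies over $\CC(\la)$.
\end{proof}

A backward quotient limits the speed at which any control can reduce the state.

\begin{lemma}\label{back}
Let $(Y,\cA,\Gamma)$ be a backward quotient at $\la$ of size at most $\rho$, with $\|Y\|\le1$. Suppose that
\[
\mathrm d\xi=(A_\la\xi+B_\la v+f_1)\rd t+(D_\la v+f_2)\rd W
\]
with deterministic initial value and square-integrable adapted $v,f_1,f_2$. Then, for $0\le t\le t'\le T$,
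\[
\|Y\xi(t)\|\le e^{3\rho(t'-t)}\big(\|Y\xi(t')\|+\|f_1\|+\|f_2\|\big).
\]
\end{lemma}

\begin{proof}
The processes $\eta=Y\xi$ and $z=Y(D_\la v+f_2)$ satisfy
\[
\mathrm d\eta=(\cA\eta+\Gamma z-\Gamma Yf_2+Yf_1)\rd t+z\rd W .
\]
Since $|z|^2+2\operatorname{Re}\langle\eta,\Gamma z\rangle\ge-\rho|\eta|^2$, It\^o's formula gives
\[
\frac{\mathrm d}{\mathrm dt}\E|\eta|^2\ge-5\rho\,\E|\eta|^2-\E|f_1|^2-\E|f_2|^2 .
\]
Multiply by $e^{5\rho t}$, integrate, and take square roots.
\end{proof}

\begin{lemma}\label{approx}
Let \eqref{sys} be null controllable on $[0,T]$. Suppose that there is a backward quotient at $\la$ of size at most $\rho$, and that $\|(G-\la)^*\varphi\|\le\e\|\varphi\|$ for some $\varphi\ne0$. Then
\begin{equation}\label{lower}
1\le\cC\,\e\,e^{3\rho T}\big(1+\cN_G(T)\big),
\end{equation}
where $\cC$ depends only on the matrices and on upper bounds for $T$ and $\|G\|$. In particular, if $G$ is compact, then $\sigma(G)\subseteq\Lambda$.
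\end{lemma}

\begin{proof}
Normalize $\|\varphi\|=\|Y\|=1$ and choose $h$ with $|h|=|Yh|=1$. Let $u$ be the minimal norm control of $x_0=h\varphi$. The componentwise inner products $\xi=\langle x,\varphi\rangle$ and $v=\langle u,\varphi\rangle$ satisfy the equation of Lemma \ref{back}, with
\[
\|f_1\|+\|f_2\|\le\cC\e(\|x\|+\|u\|)\le\cC\e\big(1+\cN_G(T)\big).
\]
As $\xi(0)=h$ and $\xi(T)=0$, we obtain \eqref{lower}.

If $G$ is compact, each $\la\in\sigma(G)$ is a boundary point of the spectrum, so $\e$ can be taken arbitrarily small. There is then no backward quotient at $\la$, and $\la\in\Lambda$ by Lemma \ref{dich}.
\end{proof}

\section{The critical exponent}\label{sec-p}

From now on we assume that
\begin{equation}\label{H}
0\in\Lambda .
\end{equation}
Then $(A_\la,B_\la)$ satisfies the Kalman rank condition for $\la$ near $0$.

We use three standard facts; see \cite[Chapters 2 and 3]{BPR} and \cite[Chapter 6]{vdD}. First, sets defined by polynomial inequalities and real quantifiers are semialgebraic. Second, a semialgebraic family of nonempty sets has a semialgebraic selection. Third, a semialgebraic function on $(0,\e)$ agrees near $0$ with an algebraic, hence convergent, Puiseux series. Equivalently, it is a meromorphic function of $\la^{1/\nu}$ near $0$ for some integer $\nu\ge1$.

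Suppose that $\Lambda$ is finite. For small $\la>0$, let $\rho(\la)$ be the infimum of the sizes of the real backward quotients at $\la$. This is a finite semialgebraic function. Moreover,
\begin{equation}\label{blow}
\rho(\la)\to\infty\qquad\text{as }\la\downarrow0.
\end{equation}
Otherwise, quotients of bounded size with $\|Y\|=1$ would have a limit point, which would be a backward quotient at $0$. Consequently $\rho(\la)=(c+o(1))\la^{-p}$ for some $c>0$ and some rational $p>0$.

\begin{definition}\label{defp}
The \emph{critical exponent} is $p=\lim_{\la\downarrow0}\log\rho(\la)/\log(1/\la)$ if $\Lambda$ is finite, and $p=\infty$ if $\Lambda$ is cofinite.
\end{definition}

The next lemma is a quantitative form of Lemma \ref{dich}. Its proof adapts the Brouwer fixed point proof of the Perron--Frobenius theorem.

\begin{lemma}\label{alt}
There is $c_1\ge1$ such that, for every small real $\la$ and every $\rho\ge1$, at least one of the following holds.
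\begin{enumerate}[\rm(i)]
\item There is a real backward quotient at $\la$ of size at most $c_1\rho$.
\item There are a real right inverse $F$ at $\la$ and a real invertible matrix $S$ such that $\|SD_\la F_jS^{-1}\|\le\rho^{-j-1/2}$ for $0\le j<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a symmetric matrix $P\ge0$, define $f(P)\ge0$ by
\[
\langle f(P)\xi,\xi\rangle=\min\Big\{\sum_{j<n}\rho^{2j+1}\langle PD_\la v_j,D_\la v_j\rangle\ \Big|\ \sum_{j<n}A_\la^jB_\la v_j=\xi\Big\}.
\]
The constraint is solvable by the Kalman condition, and a minimizer can be chosen linear in $\xi$. The right-hand side is monotone and concave in $P$. Hence $f$ is continuous on the open cone $P>0$.

For $\e>0$ put $\e'=\e/\tr(f(I)+\e I)$. The map $P\mapsto(f(P)+\e I)/\tr(f(P)+\e I)$ preserves the nonempty compact convex set $\{P\mid\tr P=1,\ P\ge\e'I\}$. Thus there are $P_\e>0$ of trace one and $\theta_\e>0$ with
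\[
f(P_\e)+\e I=\theta_\e P_\e .
\]
If $\theta_\e\le1$ for some $\e$, then $f(P_\e)\le P_\e$. Assertion (ii) follows with $S=P_\e^{1/2}$ and the minimizer $v_j=F_j\xi$.

Otherwise $P_\e\le f(P_\e)+\e I$ for all $\e$. Test this inequality on $\xi=A_\la^jB_\la v$, using the representation with $v_j=v$ and all other entries zero. Passing to a limit point $P$ of $P_\e$ as $\e\downarrow0$, we find that $Z=P^{1/2}\ne0$ satisfies
\[
|ZA_\la^jB_\la v|\le\rho^{j+1/2}|ZD_\la v|,\qquad 0\le j<n .
\]
Choose $Y$ with $|Y\xi|^2=\sum_{j<n}\rho^{-2j}|ZA_\la^j\xi|^2$. Then $|YB_\la v|^2\le n\rho|YD_\la v|^2$. The Cayley--Hamilton theorem gives $|ZA_\la^n\xi|\le\cC\rho^{n-1}|Y\xi|$, and therefore $|YA_\la\xi|\le\cC\rho|Y\xi|$. By \eqref{quot2}, (i) holds.
\end{proof}

\begin{proposition}\label{cert}
Let $p<\infty$. There exist an integer $\nu\ge1$, constants $R_0\in(0,1)$ and $K\ge1$, and matrix functions $Y,\cA,\Gamma,S,S^{-1},F_0,\dots,F_{n-1}$ of a complex variable $\mu$, with the following properties. They are holomorphic near the disc $|\mu|^\nu\le R_0$, except possibly for a pole at $0$. The function $Y$ has no pole, $Y(0)\ne0$, and $\|Y\|\le1$ on the disc. For $\la=\mu^\nu$ and $0<|\la|\le R_0$:
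\begin{enumerate}[\rm(i)]
\item $(Y,\cA,\Gamma)$ is a backward quotient at $\la$ of size at most $K|\la|^{-p}$;
\item $F$ is a right inverse at $\la$, and $\|SD_\la F_jS^{-1}\|\le K|\la|^{p(j+1/2)}$ for $0\le j<n$.
\end{enumerate}
\end{proposition}

\begin{proof}
For small $\la>0$ there is a real backward quotient of size at most $2\rho(\la)$. Also, Lemma \ref{alt} with $\rho=\rho(\la)/(2c_1)$ must give its second alternative. Select all these matrices semialgebraically in $\la$. Their entries are then meromorphic in $\mu=\la^{1/\nu}$ near $0$, for a common $\nu$.

The algebraic identities extend to complex $\mu$ by the identity theorem. So do the estimates, with a larger constant, since a meromorphic function that is $O(\mu^b)$ on the positive axis is $O(|\mu|^b)$ near $0$. Finally, multiplying $Y$ by a nonzero scalar preserves \eqref{quot}. A suitable constant multiple of a power of $\mu$ gives the stated normalization.
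\end{proof}

\section{Construction of null controls}\label{sec-con}

\subsection{A cascade of corrections}

We first realize the powers of $A_\la$ by scalar control profiles. Because the profiles are scalar, the only matrix products in the construction will be products of the $D_\la F_j$.

\begin{lemma}\label{profile}
For each $R>0$ there are $\tau_*\in(0,1]$ and $c_2\ge1$ with the following property. For $0<\tau\le\tau_*$ and $0\le j<n$, there is a scalar function $\phi_j^\tau(\cdot,\la)\in L^2(0,\tau)$, holomorphic in $|\la|<R$, such that
\[
\int_0^\tau e^{-tA_\la}\phi_j^\tau(t,\la)\rd t=A_\la^j,\qquad \|\phi_j^\tau(\cdot,\la)\|\le c_2\tau^{-j-1/2}.
\]
\end{lemma}

\begin{proof}
Reduction modulo the characteristic polynomial of $\tau A_\la$ gives
\[
e^{-s\tau A_\la}=\sum_{i<n}a_i(s)(\tau A_\la)^i .
\]
The vector $(a_i(s))_i$ is the first column of the exponential of $-s$ times the companion matrix. It is therefore holomorphic in $\la$, and $a_i(s)\to(-s)^i/i!$ as $\tau\downarrow0$, uniformly for $s\in[0,1]$ and $|\la|\le R$. The matrix $Q_{il}=\int_0^1a_i(s)s^l\rd s$, $0\le i,l<n$, thus tends to a Hilbert matrix with rescaled rows. So it has a uniformly bounded inverse for small $\tau$. Take $\phi_j^\tau(t,\la)=\tau^{-j-1}\sum_l(Q^{-1})_{lj}(t/\tau)^l$.
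\end{proof}

Extend these profiles by zero. Given right inverses $F^{(k)}$ at $\la$ and times $\tau_k\in(0,\tau_*]$ with $\sum_{k\ge0}\tau_k\le T$, put $\Phi_k(t)=\sum_j\phi_j^{\tau_k}(t,\la)F_j^{(k)}$. Then $\int e^{-tA_\la}B_\la\Phi_k(t)\rd t=I$. Define adapted matrix processes by
\begin{equation}\label{casc}
U_0(t)=-\Phi_0(t),\qquad U_k(t)=-\int_0^t\Phi_k(t-s)D_\la U_{k-1}(s)\rd W(s).
\end{equation}
The process $U_k$ vanishes after time $\tau_0+\dots+\tau_k$. The stochastic Fubini theorem gives, for $k\ge1$,
\[
\int_0^Te^{-tA_\la}B_\la U_k\rd t=-\int_0^Te^{-tA_\la}D_\la U_{k-1}\rd W .
\]
Summing these identities, we obtain
\begin{equation}\label{tele}
I+\sum_{i=0}^k\Big(\int_0^Te^{-tA_\la}B_\la U_i\rd t+\int_0^Te^{-tA_\la}D_\la U_i\rd W\Big)=\int_0^Te^{-tA_\la}D_\la U_k\rd W .
\end{equation}
Expanding \eqref{casc} and using the It\^o isometry, we also have
\begin{equation}\label{words}
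\|U_k\|\le\sum_{j_0,\dots,j_k<n}\Big\|F^{(k)}_{j_k}\,D_\la F^{(k-1)}_{j_{k-1}}\cdots D_\la F^{(0)}_{j_0}\Big\|\prod_{i=0}^kc_2\tau_i^{-j_i-1/2}.
\end{equation}

\begin{lemma}\label{calc}
Let $U_k(\la)=\sum_lU_{k,l}(\la-\la_0)^l$, $k\ge0$, be holomorphic in a disc centered at $\la_0$ that contains $\sigma(G)$, with values in $L^2_\F(0,T;\CC^{m\times n})$. Suppose that they satisfy \eqref{tele}. Define $U_k(G):H^n\to L^2_\F(0,T;H^m)$ by $U_k(G)x_0=\sum_lU_{k,l}(G-\la_0)^lx_0$. Then
\[
\cN_G(T)\le\sum_{k\ge0}\|U_k(G)\| .
\]
\end{lemma}

\begin{proof}
Assume that the sum is finite. Identity \eqref{tele} is an identity of absolutely convergent power series, so it remains true with $G$ in place of $\la$. Apply it to $x_0$ and let $k\to\infty$. The right-hand side tends to zero. By variation of constants, the left-hand side tends to $e^{-TA_G}x(T)$, where $x$ is the state for the control $u=\sum_kU_k(G)x_0$.
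\end{proof}

\subsection{Estimates of the minimal norm}

Let $\la_0\in\Lambda$ and let $\widetilde F$ be a nilpotent right inverse at $\la_0$. Then
\[
F_j^\circ(\la)=\widetilde F_j\Big(\sum_iA_\la^iB_\la\widetilde F_i\Big)^{-1}
\]
is a holomorphic right inverse near $\la_0$. For every integer $b\ge1$,
\begin{equation}\label{vanish}
\text{each product of $nb$ matrices $D_\la F_j^\circ(\la)$ is }O(|\la-\la_0|^b).
\end{equation}
We shall start the cascade with $F^\circ$ in order to cancel the poles of the other right inverses.

\begin{proposition}\label{regular}
System \eqref{sys} is null controllable in every time in each of the following cases.
\begin{enumerate}[\rm(i)]
\item $G-\la_0$ is nilpotent for some $\la_0\in\Lambda$.
\item $p=\infty$, and the spectral radius of $G$ is smaller than a positive constant $R_1$ that depends only on the matrices.
\end{enumerate}
\end{proposition}

\begin{proof}
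Fix any admissible times $\tau_k$. In case (i), take $F^{(k)}=F^\circ$ for all $k$. By \eqref{words} and \eqref{vanish}, $U_k$ vanishes at $\la_0$ to order at least $\lfloor k/n\rfloor$. Hence $U_k(G)=0$ for large $k$, and Lemma \ref{calc} applies.

In case (ii), let $F$ be the rational nilpotent right inverse of Lemma \ref{dich}, and let $b\ge1$ bound the order of its pole at $0$. Take $\la_0=0$ and $k_0=n^2b$. Use $F^\circ$ for $k<k_0$ and $F$ for $k\ge k_0$. Then $U_k=0$ for $k\ge k_0+n$. Each remaining $U_k$ contains at most $n$ factors from $F$, whose poles are cancelled by \eqref{vanish}. Thus all $U_k$ are holomorphic in a disc $|\la|<R_1$ independent of $T$, and Lemma \ref{calc} applies again.
\end{proof}

\begin{proposition}\label{cost}
Let $p<\infty$. There are $\delta_0,q,c_3>0$, depending only on the matrices, with the following property. If $G$ is bounded, $0<\delta\le\delta_0$, and
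\begin{equation}\label{time}
c_3\Big(\delta^p+\sum_{k\ge1}\min\{\delta,\gamma_k(G)\}^p\Big)\le T<\infty,
\end{equation}
then
\begin{equation}\label{costest}
\cN_G(T)\le c_3\,\delta^{-q}\sum_{l\ge0}\|G^l\|\delta^{-l}<\infty .
\end{equation}
\end{proposition}

\begin{proof}
Condition \eqref{time} forces $\gamma_k(G)\to0$. Thus $\sigma(G)=\{0\}$, and the series in \eqref{costest} converges.

\noindent{\bf Step 1: Holomorphic controls for the modes.}
Take $S,F$ from Proposition \ref{cert}, and $F^\circ$ at $\la_0=0$. Choose an integer $b\ge1$ with $\|F_jS^{-1}\|\,\|S\|\le\cC|\la|^{-b}$, and put $k_0=nb$. Use $F^\circ$ for $k<k_0$ and $F$ for $k\ge k_0$.

Insert $S^{-1}S$ between the factors in \eqref{words}, and use \eqref{vanish} for the first $k_0$ of them. For nonincreasing $\tau_k$, small $|\la|$ and $k\ge k_0$, this gives
\begin{equation}\label{Uk}
\|U_k\|\le\cC\tau_k^{-n(k_0+1)}\prod_{i=k_0}^{k-1}\Big[c_2K\sum_{j<n}\Big(\frac{|\la|^p}{\tau_i}\Big)^{j+1/2}\Big],
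\end{equation}
with $\cC$ independent of $k$ and of the times. For $k<k_0$ the same bound holds with an empty product. In particular, each $U_k$ is bounded near $\mu=0$ and is therefore holomorphic in $\mu$.

Replace $U_k$ by its average over the $\nu$ roots of $\mu^\nu=\la$. The result is holomorphic in $\la$ and still satisfies \eqref{Uk}. It also satisfies \eqref{tele}, which is affine in $(U_i)$ with coefficients depending only on $\la$. By \eqref{Uk}, its Taylor coefficients $U_{k,l}$ vanish for $l<p(k-k_0)/2$.

\noindent{\bf Step 2: Choice of the times.}
Put $M=(2nc_2K)^2$ and $l_k=\max\{1,\lceil p(k-k_0)/2\rceil\}$. Define the nonincreasing sequences
\[
r_k=\min\big\{\delta,\ 2\gamma_{l_k}(G)+\delta(k+1)^{-2/p}\big\},\qquad \tau_k=Mr_k^p .
\]
Take $\delta_0$ so small that $M\delta_0^p\le\tau_*$ and that Step 1 applies near $|\la|\le\delta_0$. The sequence $(l_k)$ takes each value a bounded number of times. Hence \eqref{time} implies $\sum_k\tau_k\le T$ if $c_3$ is large enough.

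On the circle $|\la|=r_k$, each bracket in \eqref{Uk} is at most $1/2$. There $\|U_k\|\le\cC2^{-k}r_k^{-q}$, with $q=np(k_0+1)$. Cauchy's estimates yield
\[
\|U_k(G)\|\le\cC2^{-k}r_k^{-q}\Big(1+\sum_{l\ge l_k}\|G^l\|r_k^{-l}\Big).
\]
If $r_k=\delta$, the last factor is at most $\sum_{l\ge0}\|G^l\|\delta^{-l}$. If $r_k<\delta$, then $r_k\ge2\gamma_{l_k}(G)$ and this factor is at most $2$. Finally, $r_k\ge\delta(k+1)^{-2/p}$. Summing over $k$ and applying Lemma \ref{calc}, we obtain \eqref{costest}.
\end{proof}

\subsection{The spectral criterion}

It remains to pass from singular values to norms of powers. Estimates of this kind are known; see \cite{GK} and the discussion of Dostani\'c's inequality in \cite{GB}. We prove the form that we need by the classical determinant method.

\begin{lemma}\label{schatten}
Let $0<p<\infty$, $G\in\cS_p$ and $\sigma(G)=\{0\}$. Then $\sum_k\gamma_k(G)^p\le\cC_p\sum_ks_k(G)^p$.
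\end{lemma}

\begin{proof}
Write $s_j=s_j(G)$. For $r>0$, put $L(r)=\sum_{s_j>r}\log(1+s_j/r)$. Split the singular value decomposition as $G=G'+G''$, where $G'$ carries the singular values greater than $r$ and $\|G''\|\le r$. For $|z|\le1/(2r)$,
\[
I-zG=(I-X(z))(I-zG''),\qquad X(z)=zG'(I-zG'')^{-1}.
\]
The operator $X(z)$ has finite rank, and $s_j(X(z))\le s_j(G')/r$. The holomorphic function $d(z)=\det(I-X(z))$ has no zeros, and $d(0)=1$.

For a finite-rank $X$ with $I-X$ invertible, both $|\det(I-X)|$ and $\|\det(I-X)(I-X)^{-1}\|$ are at most $\prod_j(1+s_j(X))$; see \cite[Chapters IV and V]{GK}. Here this product is at most $e^{L(r)}$. Harnack's inequality for the nonnegative harmonic function $L(r)-\log|d|$ gives $|d(z)|\ge e^{-2L(r)}$ for $|z|\le1/(4r)$. On that disc, $\|(I-zG)^{-1}\|\le2e^{3L(r)}$. Cauchy's estimates now give
\[
\|G^l\|\le2e^{3L(r)}(4r)^l .
\]
Thus $\gamma_k(G)\le8er$ whenever $k\ge3L(r)$, and at most $3L(r)$ indices $k\ge1$ violate this bound. It follows that
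\[
\sum_k\gamma_k(G)^p\le3(8e)^p\int_0^\infty pr^{p-1}L(r)\rd r=\cC_p\sum_js_j^p .\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{H}, let $p$ be the critical exponent, and let $G$ be a compact operator on $L^2(0,1)$.
\begin{enumerate}[\rm(i)]
\item If $G\in\cS_p$, or if $G$ is symmetric, the following are equivalent: \eqref{sys} is null controllable in some time; \eqref{sys} is null controllable in every time; $\sigma(G)\subseteq\Lambda$.
\item Let $p<\infty$ and $\sigma(G)\subseteq\Lambda$, so that $\sigma(G)$ is finite. Let $G_0$ be the restriction of $G$ to its Riesz subspace at $0$. If $\sum_k\gamma_k(G_0)^p<\infty$, then \eqref{sys} is null controllable in every time. Conversely, null controllability on $[0,T]$ implies
\[
\limsup_{k\to\infty}k\,\gamma_k(G_0)^p\le e^{3Kp}\,T,
\]
with $K$ as in Proposition \ref{cert}.
\end{enumerate}
\end{theorem}

\begin{proof}
Riesz projections of $G$ commute with the coefficients of \eqref{sys}. The system therefore splits along any finite Riesz decomposition, and it is null controllable if and only if each part is. On the Riesz subspace of a nonzero eigenvalue $\la_0$, the operator $G-\la_0$ is nilpotent. This part is covered by Proposition \ref{regular}(i) when $\la_0\in\Lambda$.

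The first assertion of (ii) now follows from Proposition \ref{cost} applied to $G_0$. Indeed, the left-hand side of \eqref{time} tends to $0$ with $\delta$, by dominated convergence.

For the second assertion, Lemma \ref{approx} and Proposition \ref{cert}(i) give
\[
\|(\la-G_0)^{-1}\|\le\cC\exp(3KT|\la|^{-p}),\qquad 0<|\la|\le R_0 .
\]
Cauchy's formula on the circle $|\la|^p=T/l$ yields $\|G_0^l\|\le\cC(T/l)^{l/p}e^{3Kl}$ for large $l$, which proves the claim.

In (i), the necessity of $\sigma(G)\subseteq\Lambda$ is Lemma \ref{approx}. Assume this inclusion. If $p=\infty$, split off the finitely many eigenvalues of modulus at least $R_1$, and apply Proposition \ref{regular}(ii) to the remaining part. If $p<\infty$ and $G\in\cS_p$, then $s_k(G_0)\le s_k(G)$, so Lemma \ref{schatten} and (ii) apply. If $p<\infty$ and $G$ is symmetric, then $G_0=0$ and (ii) applies.
\end{proof}

\section{Optimality of the Schatten class}\label{sec-sharp}

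The necessary condition in Theorem \ref{main}(ii) uses one scale of $\la$ at a time. It cannot detect a slowly divergent series such as $s_k^p=1/(k\log k)$. The next proof combines all scales.

\begin{theorem}\label{shift}
Assume \eqref{H} and $p<\infty$. Let $s_1\ge s_2\ge\cdots$ tend to zero, with $\sum_ks_k^p=\infty$. Given an orthonormal basis $(e_k)_{k\ge0}$ of $L^2(0,1)$, define $Ge_{k-1}=s_ke_k$. Then $G$ is compact, has singular values $(s_k)$, and satisfies $\sigma(G)=\{0\}\subseteq\Lambda$. Nevertheless, \eqref{sys} is not null controllable on $[0,T]$ for any $T$.
\end{theorem}

\begin{proof}
Put $w_0=1$ and $w_k=s_1\cdots s_k$. We have $G^*Ge_{k-1}=s_k^2e_{k-1}$, $\|G^k\|=w_k$ and $w_k^{1/k}\to0$. This proves the assertions about $G$.

Take $Y,\nu,R_0,K$ from Proposition \ref{cert}, and choose $h\in\R^n$ with $Y(0)h\ne0$. Suppose that a control $u$ steers $x_0=he_0$ to zero at time $T$. Write $x(t)=\sum_kx_k(t)e_k$. Below, $N$ ranges over the large powers of two. Constants may depend on $u$, $G$ and $T$, but not on $N$ or $t$.

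Set $r_N=s_N/e$, and take $N$ so large that $r_N\le2^{-\nu}R_0$. Define
\[
\xi_N(t,\la)=\sum_{k<N}x_k(t)\frac{\la^k}{w_k},\qquad \eta_N(t,\mu)=Y(\mu)\xi_N(t,\mu^\nu),
\]
\[
m_N(t)=\frac{w_{N-1}}{r_N^N}\max_{|\mu|^\nu=r_N}\|\eta_N(t,\mu)\| .
\]

\noindent{\bf Step 1: Propagation in time.}
We have
\[
\sum_{k<N}(Gx)_k\frac{\la^k}{w_k}=\la\,\xi_N-x_{N-1}\frac{\la^N}{w_{N-1}},
\]
and the same identity holds for $u$. So $\xi_N(\cdot,\la)$ solves the equation of Lemma \ref{back} with $\|f_1\|+\|f_2\|\le\cC|\la|^N/w_{N-1}$. By Proposition \ref{cert}(i),
\begin{equation}\label{s1}
m_N(t)\le\exp\big(3Kr_N^{-p}(t'-t)\big)\big(m_N(t')+\cC\big),\qquad 0\le t\le t'\le T .
\end{equation}

\noindent{\bf Step 2: Change of scale.}
We claim that
\begin{equation}\label{s2}
m_N(t)\le\nu Ne^{-N}m_{2N}(t)+\cC .
\end{equation}
The functions $\eta_N$ and $\eta_{2N}$ have the same Taylor coefficients in $\mu$ of order less than $\nu N$. Estimate these by Cauchy's inequality on the circle $|\mu|^\nu=r_{2N}\le r_N$. Their total contribution to $m_N(t)$ is at most
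\[
\frac{w_{N-1}}{r_N^N}\,\nu N\Big(\frac{r_N}{r_{2N}}\Big)^N\frac{r_{2N}^{2N}}{w_{2N-1}}\,m_{2N}(t)
=\nu N\frac{r_{2N}^N}{s_N\cdots s_{2N-1}}\,m_{2N}(t)\le\nu Ne^{-N}m_{2N}(t).
\]
The $b$-th Taylor coefficient of $Y$ has norm at most $R_0^{-b/\nu}$. On $|\mu|^\nu=r_N$, the terms of $Y$ of order at least $\nu(N-k)$ therefore have total norm at most $2(r_N/R_0)^{N-k}$. Also $\|x_k(t)\|\le\cC$, and $w_{N-1}/w_k\le w_{N-1-k}$ by monotonicity. Hence the remaining terms of $\eta_N$ contribute at most
\[
\cC\,\frac{w_{N-1}}{r_N^N}\sum_{k<N}\Big(\frac{r_N}{R_0}\Big)^{N-k}\frac{r_N^k}{w_k}\le\cC\sum_{l\ge0}w_lR_0^{-l-1}<\infty .
\]
This proves \eqref{s2}.

\noindent{\bf Step 3: Iteration.}
Fix a constant $\cC_0$ valid in both \eqref{s1} and \eqref{s2}, and put $\Delta_N=Nr_{2N}^p/(6K)$. Apply \eqref{s2}, and then \eqref{s1} at level $2N$. For large $N$ and every $t\in[0,T]$,
\[
m_N\big((t-\Delta_N)^+\big)\le\nu Ne^{-N/2}\big(m_{2N}(t)+\cC_0\big)+\cC_0\le\tfrac12m_{2N}(t)+2\cC_0 .
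\]
So the bound $m_{2N}(t)\le4\cC_0$ implies $m_N((t-\Delta_N)^+)\le4\cC_0$.

We have $m_N(T)=0$ for every $N$, and $\sum_i\Delta_{2^i}=\infty$ by Cauchy condensation. Given a large $N$, start at time $T$ from a level so high that the intervening $\Delta$'s add up to at least $T$. The iteration gives $m_N(0)\le4\cC_0$. On the other hand, $\eta_N(0,\mu)=Y(\mu)h$, so the maximum principle gives
\[
m_N(0)\ge|Y(0)h|\,\frac{w_{N-1}}{r_N^N}\ge|Y(0)h|\,\frac{e^{N-1}}{r_N}\longrightarrow\infty .
\]
This is a contradiction.
\end{proof}

\begin{theorem}\label{mintime}
Assume \eqref{H} and $p<\infty$. There are a compact operator $G$, with $\sigma(G)=\{0\}$ and $ck^{-1/p}\le s_k(G)\le\cC k^{-1/p}$, and a time $T_0\in(0,\infty)$, such that \eqref{sys} is null controllable for $T>T_0$ and is not null controllable for $T<T_0$.
\end{theorem}

\begin{proof}
Let $J_N$ be the nilpotent shift $e_0\mapsto e_1\mapsto\cdots\mapsto e_{N-1}\mapsto0$. Let $G$ be the orthogonal sum of the blocks $G_N=N^{-1/p}J_N$, $N=2,4,8,\dots$. Its singular values are as stated, and $\|G^l\|\le l^{-l/p}$ for $l\ge1$.

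Each block satisfies $\sum_k\gamma_k(G_N)^p\le1$ and $\|G_N^l\|\le\|G^l\|$. Proposition \ref{cost} with $\delta=\delta_0$ therefore bounds $\cN_{G_N}(T)$ uniformly in $N$ for $T\ge c_3(\delta_0^p+1)$. By orthogonality, $\cN_G(T)<\infty$ for these $T$.

For the lower bound, take $\la=N^{-1/p}/2$ and $\varphi=\sum_{k<N}2^{-k}e_k$ in the $N$-th block. Then $\|(G-\la)^*\varphi\|\le2^{-N}\|\varphi\|$. If $\cN_G(T)<\infty$, then \eqref{lower} gives $2^N\le\cC\exp(3K2^pNT)$ for all large $N$. Hence $T\ge(\log2)/(3K2^p)$. Set $T_0=\inf\{T\mid\cN_G(T)<\infty\}$.
\end{proof}

\section{Applications}\label{sec-app}

\subsection{Minimal norm on acyclic networks}

We call $G$ a \emph{bounded acyclic interaction} in either of two cases. In the first, $G$ has a kernel with $|g|\le1$ and $g(\alpha,\beta)=0$ for $\beta\ge\alpha$. In the second, there are $N$ agents, $H=\R^N$, and
\[
(Gf)_i=\frac1N\sum_{j<i}g_{ij}f_j,\qquad |g_{ij}|\le1 .
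\]
Let $V$ and $V_N$ be the operators in which all the permitted weights equal one. Thus $V$ is the Volterra operator. Note that $\cN_G(T)$ does not depend on how the norm of $\R^N$ is normalized.

\begin{theorem}\label{acyclic}
Assume \eqref{H} and $p<\infty$.
\begin{enumerate}[\rm(i)]
\item If $p>1$, there are $c,\cC>0$, depending only on the matrices, such that every bounded acyclic interaction satisfies
\[
\cN_G(T)\le\exp\big(\cC T^{-1/(p-1)}\big),\qquad 0<T\le1,
\]
while $\cN_V(T)\ge\exp(cT^{-1/(p-1)})$ for all small $T$.
\item Suppose that $p<1$ and $T>0$, or that $p=1$ and $T$ is small enough. Then $\cN_V(T)=\infty$. The numbers $\cN_{V_N}(T)$ are finite, but $\cN_{V_N}(T)\ge e^{cN}$ for some $c>0$ and all large $N$.
\end{enumerate}
In particular, \eqref{sys} with $G=V$ is null controllable in every time if and only if $p>1$.
\end{theorem}

\begin{proof}
A finite network is the restriction of a step kernel to step functions. In both cases, comparison of kernels and Young's inequality give $\|G^l\|\le\|V^l\|\le1/l!$. Hence $\gamma_k(G)\le e/k$, and the series in \eqref{costest} is at most $e^{1/\delta}$. For $p>1$, the left-hand side of \eqref{time} is at most $\cC\delta^{p-1}$. Taking $\delta=cT^{1/(p-1)}$ proves the upper bound in (i).

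For small $\la>0$, the function $\varphi(\alpha)=e^{-\alpha/\la}$ satisfies $(V^*-\la)\varphi=-\la e^{-1/\la}$ and $\|\varphi\|\ge\la$. Lemma \ref{approx} gives
\[
1+\cN_V(T)\ge c\exp\big(\la^{-1}-3KT\la^{-p}\big).
\]
For $p>1$, choose $\la^{p-1}=6KT$ to obtain the lower bound in (i). Under the assumptions of (ii), let $\la\downarrow0$ to obtain $\cN_V(T)=\infty$.

The matrix $V_N$ is nilpotent, so $\cN_{V_N}(T)<\infty$ by Proposition \ref{regular}(i). For $\varphi_i=2^{-i}$, $1\le i\le N$, we have $(V_N^*\varphi)_j=N^{-1}(\varphi_j-2^{-N})$. Lemma \ref{approx} with $\la=1/N$ gives
\[
1+\cN_{V_N}(T)\ge c\,2^N\exp(-3KTN^p),
\]
which completes the proof of (ii).
\end{proof}

\subsection{Exact controllability}

The next result is the counterpart of \eqref{agw} for \eqref{sys}. It also shows that the threshold disappears under that rank condition.

\begin{proposition}\label{exact}
Assume \eqref{H}. If $\Rank D=n$, then $p=\infty$. For every compact $G$ on $L^2(0,1)$ and every $T>0$, system \eqref{sys} is exactly controllable on $[0,T]$ if and only if
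\[
\sigma(G)\subseteq\Lambda\qquad\text{and}\qquad\Rank(D+\la\bar D)=n\quad\text{for all }\la\in\sigma(G).
\]
\end{proposition}

\begin{proof}
Suppose that $\Rank D=n$ and that $\Lambda$ is finite. For small $\la>0$, the matrix $D_\la^\dagger=D_\la^\top(D_\la D_\la^\top)^{-1}$ is uniformly bounded. The proper subspace $E_n(\la)$ contains $B_\la\Ker D_\la$ and is invariant under $A_\la$ and $B_\la D_\la^\dagger$. Let $Y$ be the orthogonal projection with kernel $E_n(\la)$. Then $(Y,YA_\la,YB_\la D_\la^\dagger)$ is a real backward quotient of bounded size, contrary to \eqref{blow}. So $p=\infty$.

Assume the two spectral conditions. Then \eqref{sys} is null controllable by Theorem \ref{main}. Cover $\sigma(G)$ by finitely many disjoint discs on which $D_\la$ has a holomorphic right inverse. The holomorphic functional calculus gives a bounded operator $Q$ with $D_GQ=I$. Given $x_T$, solve the backward equation
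\[
\mathrm dy=(A_Gy+B_GQz)\rd t+z\rd W,\qquad y(T)=x_T .
\]
The control $Qz$, plus a null control for $x_0-y(0)$, steers $x_0$ to $x_T$.

Conversely, assume exact controllability. Then $\sigma(G)\subseteq\Lambda$ by Lemma \ref{approx}. Let $\la\in\sigma(G)$, and take unit vectors $\varphi_i$ with $(G-\la)^*\varphi_i\to0$. For $\zeta\in L^2_{\cF_T}(\Omega;\CC^n)$, the open mapping theorem gives a bounded sequence of controls $u_i$ steering $0$ to $\zeta\varphi_i$. The projections of the states on $\varphi_i$ solve the equation of the mode $\la$, with forcing terms that tend to zero. So any weak limit point of $\langle u_i,\varphi_i\rangle$ steers this mode from $0$ to $\zeta$. By Peng's theorem \cite{Peng}, a constant-coefficient linear SDE that reaches every square-integrable target has a surjective control matrix in the diffusion. Applied to the mode as a real system, this gives $\Rank D_\la=n$.
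\end{proof}

\subsection{Idiosyncratic noise}\label{sec-idio}

Let $W'$ be a Brownian motion independent of $W$, and let the controls be adapted to both. With $\bar x(t)=\E[x(t)\,|\,\cF_t]$ and $\bar u(t)=\E[u(t)\,|\,\cF_t]$, consider
\begin{equation}\label{full}
\begin{aligned}
\mathrm dx={}&\{Ax+\bar A\,G\bar x+Bu+\bar B\,G\bar u\}\rd t+\{Du+\bar D\,G\bar u\}\rd W\\
&+\{C'x+\bar C'G\bar x+D'u+\bar D'G\bar u\}\rd W',
\end{aligned}
\end{equation}
where the primed matrices are arbitrary. The agents interact only through conditional means, so one copy of $W'$ represents the idiosyncratic noise of each of them. The system of \cite{AGW} is the case $g\equiv1$, $D=\bar D=0$, with data independent of the label. By the \emph{isolated agent} we now mean the $n$-dimensional system obtained from \eqref{full} by setting $G=0$. By \cite[Theorem 3 and Corollary 7]{LW}, its null controllability is independent of the horizon and is decided by a finite rank test.

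\begin{proposition}\label{idio}
Let $G$ be compact on $L^2(0,1)$. If \eqref{full} is null controllable on $[0,T]$, then so are \eqref{sys} and the isolated agent. If the isolated agent is null controllable and \eqref{sys} is null controllable on $[0,T]$, then \eqref{full} is null controllable on $[0,T']$ for every $T'>T$. Consequently, when the isolated agent is null controllable, Theorems \ref{main}, \ref{shift} and \ref{mintime} hold for \eqref{full}, with the same $\Lambda$ and $p$.
\end{proposition}

\begin{proof}
Conditioning on $W$ shows that $(\bar x,\bar u)$ solves \eqref{sys}. So null controllability of \eqref{full} implies that of \eqref{sys}. Next take unit vectors $\varphi_i$ with $G^*\varphi_i\to0$, and a bounded sequence of null controls for the states $h\varphi_i$. Projecting on $\varphi_i$ and taking a weak limit, as in the proof of Proposition \ref{exact}, gives a null control of the isolated agent from $h$.

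For the converse, first use an $\F$-adapted null control of \eqref{sys}, so that $\bar x(T)=0$. Let $(X,U)$ be a matrix state and control of the isolated agent on $[T,T']$, with $X(T)=I$ and $X(T')=0$, adapted to the increments of $(W,W')$ after time $T$. By independence, the processes $X(t)x(T)$ and $U(t)x(T)$ are square integrable and have zero conditional mean given $\cF_t$. The interaction terms therefore vanish along this pair, which solves \eqref{full} and reaches zero at $T'$.

Finally, null controllability of the isolated agent implies \eqref{H}, again by conditioning. The last assertion follows.
\end{proof}

We finish by computing the critical exponent for two families.

\begin{example}
(a) Let each agent be a chain of $n$ integrators whose position is perturbed by the controls of the other agents. In the standard basis, take $Ae_1=0$, $Ae_{i+1}=e_i$, $B=e_n$, $\bar D=e_1$, and $\bar A=0$, $\bar B=D=0$. Then $\Lambda=\{0\}$. For $0<\la\le1$, the inequalities \eqref{quot2} give
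\[
|Ye_1|\le\rho^{n-1}|Ye_n|\le\rho^{n-1/2}\la\,|Ye_1|,
\]
and $Ye_1=0$ would force $Y=0$. Thus $\rho\ge\la^{-2/(2n-1)}$. This value of $\rho$ is attained with $Y=\operatorname{diag}(1,\rho^{-1},\dots,\rho^{1-n})$, so
\[
p=\frac2{2n-1}.
\]

For $n=1$, the system $\mathrm dx=u\rd t+Gu\rd W$ with a square-integrable kernel is null controllable if and only if $\sigma(G)=\{0\}$. For $G=V$, its minimal norm lies between $e^{c/T}$ and $e^{\cC/T}$ for small $T$. Here $V$ is injective, so every nonzero control creates noise. In finite dimensions this would exclude null controllability \cite{LW}.

For $n=2$, the system
\[
\mathrm dx_1=x_2\rd t+Vu\rd W,\qquad \mathrm dx_2=u\rd t
\]
passes the spectral test, and each of its $N$-agent versions is null controllable. Yet it is not null controllable in any time, because $p=2/3$.

(b) Let $1\le a\le n$, $m=n$, $A=\bar A=\bar B=0$ and $B=I$. Let $D_\la$ be a cyclic shift with $a$ weights equal to $\la$ and the other weights equal to one. Then $D_\la^n=\la^aI$ and $\Lambda=\{0\}$. Iterating \eqref{quot2} gives $\rho^{n/2}\la^a\ge1$. Equality is attained by the diagonal $Y$ that makes all the weights equal to $\la^{a/n}$. So $p=2a/n$, and every rational number in $(0,2]$ is a critical exponent.
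\end{example}

\begin{remark}
Three questions are not settled here. For an individual $G\notin\cS_p$, Theorem \ref{main}(ii) leaves a gap between $\sum_k\gamma_k^p<\infty$ and $\gamma_k^p=O(1/k)$. For $p=1$, we do not know whether $G=V$ gives null controllability in large time. Finally, Lemma \ref{alt} and the cascade \eqref{casc} use that the common noise does not depend on the state, and we have not determined the threshold when it does.
\end{remark}

\end{document}
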